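\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}

\title[Euler alignment system with optimal control]{Pressureless Euler alignment system with optimal control: particle limit and critical thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal control problem for the pressureless Euler alignment system, with smooth data, smooth controls and a constant reference velocity. First, for integrable kernels and nonzero $L^2$ perturbations of the reference velocity, we show that the unweighted quadratic cost has infimum zero exactly when the dimension is $n\ge2$, in which case it has no minimizer. For the cost weighted by the density we then prove that, if $n\geq 2$, the infimum is the limit of the optimal costs of the Cucker--Smale particle system, for data of any size. For $n=1$ there can be a gap. Finally, under a smallness condition on the velocity amplitude, which involves neither the velocity gradient nor the horizon, we find the critical threshold for the existence of a smooth control attaining the particle limit, up to an error proportional to the small parameter. For long horizons the critical compression rate is $\sqrt{(\psi\star\rho_0)^2+1/\gamma}$, where $\psi$ is the kernel, $\rho_0$ the initial density and $\gamma$ the penalization. An example shows that the smallness condition cannot be dropped.
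\end{abstract}

\maketitle

\section{Introduction}
Large groups of interacting agents can be described by particles, by kinetic equations or by hydrodynamic equations, and at each level one can ask how to steer the group at least cost. For velocity alignment the basic particle model is the Cucker--Smale system \cite{CS} with controls,
\begin{equation}\label{micro}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N\psi(x_i-x_j)(v_j-v_i)+\phi_i ,\qquad i=1,\dots,N.
\end{equation}
Given a reference velocity $\bar u\in\R^n$ and a penalization $\gamma>0$, its optimal cost is
\begin{equation}\label{VN}
\cV_N:=\inf_{\phi_i\in L^2}\frac1N\sum_{i=1}^N\int_0^T\big(|v_i-\bar u|^2+\gamma|\phi_i|^2\big)\,dt .
\end{equation}

The passage from such problems to kinetic ones is well developed. We mention the convergence results of \cite{FS,FLOS,CLOS}, the Lipschitz regularity of optimal controls under a coercivity condition in \cite{BR}, and the turnpike theorems of \cite{BCST}. For \eqref{micro} this theory takes place in phase space, where trajectories are free to cross in position. It therefore does not say whether the optimally controlled group moves as a fluid.

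The fluid model is the pressureless Euler alignment system
\begin{equation}\label{main}
\begin{aligned}
&\pa_t\rho+\nabla\cdot(\rho u)=0,\qquad x\in\R^n,\quad 0<t<T,\\
&\pa_tu+u\cdot\nabla u=\int_{\R^n}\psi(x-y)(u(y)-u(x))\rho(y)\,dy+\phi .
\end{aligned}
\end{equation}
Albi, Choi and H\"ack \cite{ACH} proposed to choose $\phi$ by minimizing
\begin{equation}\label{J}
J:=\int_0^T\!\!\int_{\R^n}\big(|u-\bar u|^2+\gamma|\phi|^2\big)\,dxdt
\end{equation}
or, as an alternative,
\begin{equation}\label{Jrho}
J_\rho:=\int_0^T\!\!\int_{\R^n}\big(|u-\bar u|^2+\gamma|\phi|^2\big)\rho\,dxdt .
\end{equation}
They wrote formal optimality conditions for \eqref{J} and then worked with the sub-optimal instantaneous feedback $\phi=(\bar u-u)/\gamma$. They also pointed out the lack of a rigorous derivation of macroscopic control problems from microscopic ones. More recently, Herty and Zhou \cite{HZ} obtained \eqref{Jrho} from \eqref{VN} by a formal closure and proved a turnpike property, assuming that a regular optimal solution exists. Rigorous limits from particles to pressureless fluids are known without control \cite{CC,CCT} and for leader--follower systems with a prescribed feedback \cite{ACPS}.

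The obstacle is the formation of singularities. Without control it is governed by critical thresholds on the initial velocity gradient \cite{TT,CCTT,HT}, see also \cite{LT} for spectral conditions in pressureless flows. With the instantaneous feedback and $n=1$, solutions are globally regular if and only if
\begin{equation}\label{ACHthr}
\pa_xu_0\ge-\psi\star\rho_0-1/\gamma ,
\end{equation}
by \cite[Theorem 3.1]{ACH}. These results follow the velocity gradient forward along characteristics. An optimal control depends on the future of the whole flock, and to our knowledge no threshold was known for it.

In this work we treat the optimal control problems themselves, for smooth data and in the class of smooth solutions. We obtain three results.

The first concerns the choice of the functional. If $\psi\in L^1$ and $0\ne u_0-\bar u\in L^2$, then $\inf J=0$ if and only if $n\ge2$ (Theorem \ref{thm:deg}). Thus \eqref{J} selects no control in two or more dimensions.

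The second is the derivation of \eqref{Jrho}. If $n\ge2$, then $\cV_N\to\inf J_\rho$ whenever the initial empirical measures converge to the hydrodynamic data, with no restriction on the size of the data or on $T$ (Theorem \ref{thm:limit}). This holds even if the optimal particles develop several streams. For $n=1$, $\inf J_\rho$ is instead the least cost of motions without overtaking.

The third is the critical threshold (Theorem \ref{thm:ct}). Let $u_0$ take its values in a ball of radius $U$, and suppose that
\begin{equation}\label{eps}
\e:=\gamma\|\nabla\psi\|_{L^\infty}U+\gamma^{3/2}\|\nabla^2\psi\|_{L^\infty}U^2
\end{equation}
is small in terms of $\sqrt\gamma\|\psi\|_{L^\infty}$. For $n=1$ the threshold is $\pa_xu_0=-(1+O(\e))\Lambda_T$, where $\Lambda_T$ is explicit and
\[
\Lambda_T\to\sqrt{(\psi\star\rho_0)^2+1/\gamma}\qquad\text{as }T\to\infty .
\]
For $n\ge2$ there is a corresponding condition on the matrix $\nabla u_0$. In the subcritical region a smooth optimal control exists, it is unique on the support of the density, and the optimal particle controls converge to it at a rate that is uniform in time. In the supercritical region no smooth control reaches $\lim\cV_N$. In contrast with \eqref{ACHthr}, some restriction on the amplitude is necessary: for $n=2$ we give data with arbitrarily small $\nabla u_0$ and no smooth optimal control (Proposition \ref{prop:ex}).

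Section \ref{sec2} fixes the setting and proves the first two results. Section \ref{sec3} contains the critical thresholds, and Section \ref{sec4} the example.

\section{Optimal control of macroscopic alignment systems}\label{sec2}
Throughout the paper $0<T<\infty$, and the kernel and the initial data satisfy
\begin{equation}\label{H}
0\le\psi(x)=\psi(-x),\qquad \psi,u_0\in C_b^\infty,\qquad 0\le\rho_0\in C_c^\infty,\qquad\int_{\R^n}\rho_0\,dx=1 .
\end{equation}
Here $C_b^\infty$ means that the function and all its derivatives are bounded. By a Galilean change of variables we take $\bar u=0$ in all proofs.

Let $\cA$ be the set of smooth fields $u$ on $\R^n\times[0,T]$ such that $u$ and $\nabla u$ are bounded and $u(\cdot,0)=u_0$. Each $u\in\cA$ has a flow of diffeomorphisms $X^u(a,t)$, and it determines exactly one solution of \eqref{main} with initial density $\rho_0$, namely
\[
\rho(t)=X^u(t)_\#\rho_0,\qquad \phi=\pa_tu+u\cdot\nabla u-A[u],
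\]
where
\begin{equation}\label{A}
A[u](x,t):=\int_{\R^n}\psi(x-X^u(a,t))\big(u(X^u(a,t),t)-u(x,t)\big)\rho_0(a)\,da .
\end{equation}
We thus regard $J$ and $J_\rho$ as functionals on $\cA$.

\subsection{The unweighted functional}
In two or more dimensions, a small and rapid oscillation of the velocity can do the work of the control. The construction is a corrugation in the spirit of Nash \cite{Nash}, see also \cite{DS}. The conclusion is reminiscent of the vanishing of the $L^2$ geodesic distance on diffeomorphism groups \cite{MM}.

\begin{proposition}\label{prop:h}
Let $n\ge2$ and $\psi\in L^2$, and let $v\in\cA$ have control $g\in L^2(\R^n\times(0,T))$. For every $\delta>0$ there is $u\in\cA$, with control $\phi$, such that $u-v\in C_c^\infty(\R^n\times(0,T))$ and
\[
\|u-v\|_{L^2\cap L^\infty}\le\delta,\qquad\|\phi\|_{L^2}\le\delta,\qquad|\phi|\le|g|+\delta .
\]
\end{proposition}
\begin{proof}
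Fix $\eta>0$ and a closed box $K\subset\R^n\times(0,T)$ with $\|g\|_{L^2(K^c)}\le\eta$. Divide $K$ into small boxes $Q$ with centers $(x_Q,t_Q)$. Since $n\ge2$, there is a unit vector $\xi_Q$ orthogonal to $g(x_Q,t_Q)$. On $Q$ we use the solution $\theta$ of
\[
\pa_t\theta+v\cdot\nabla\theta=0,\qquad\theta(x,t_Q)=\xi_Q\cdot x .
\]
As $\nabla v$ is bounded, $\nabla\theta\neq0$ and $|\nabla\theta-\xi_Q|\le C|t-t_Q|$. Set
\[
\nu:=\nabla\theta/|\nabla\theta|^2,\qquad g^\perp:=g-(g\cdot\nabla\theta)\nu .
\]
If the boxes are small enough, then $\|g-g^\perp\|_{L^2(K)}\le\eta$. Choose a smooth function $0\le\chi\le1$, supported in the union of the open boxes, with $\|(1-\chi^2)g\|_{L^2(K)}\le\eta$. Choose also a smooth $1$-periodic function $b$ with $|b'|\le1$ and $\|g\|_{L^2}^2\int_0^1(1-b'^2)^2\le\eta^2$. With these choices fixed, let $u=v+w$, where
\[
w:=\chi\Big(h^2\,b'(\theta/h^3)\,\nu-h\,b(\theta/h^3)\,g^\perp\Big),\qquad h\to0 .
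\]
The phase is transported by $v$, so $(\pa_t+v\cdot\nabla)w$ and $w\cdot\nabla v$ are $O(h)$. Since $w\cdot\nabla\theta=h^2\chi b'$, we also have
\[
w\cdot\nabla w=h^{-1}\chi^2b'\,\big(h^2b''\nu-hb'g^\perp\big)+O(h^2)=-\chi^2b'^2g^\perp+O(h).
\]
All these errors are uniform and supported in $K$. Gronwall's lemma, with the Lipschitz constant of $v$, gives $|X^u-X^v|+|u(X^u)-v(X^v)|\le Ch$. By \eqref{A} and the continuity of translations of $\psi$, it follows that $A[u]-A[v]\to0$ in $L^2\cap L^\infty$. Hence
\[
\phi=g-\chi^2b'(\theta/h^3)^2g^\perp+o(1)\qquad\text{in }L^2\cap L^\infty .
\]
The main term has length at most $|g|$, because $g^\perp$ is an orthogonal projection of $g$. On $K$ its length is also at most
\[
|g-g^\perp|+(1-\chi^2)|g|+\big(1-b'(\theta/h^3)^2\big)|g| .
\]
Since $\nabla\theta\ne0$, a periodic function of $\theta/h^3$ converges weakly to its mean. Therefore $\limsup_{h\to0}\|\phi\|_{L^2}\le4\eta$. We take $\eta=\delta/5$ and then $h$ small.
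\end{proof}

On the line this is prevented by a conservation law. We use the primitive of the quantity $\pa_xu+\psi\star\rho$ of \cite{CCTT}.

\begin{proposition}\label{prop:1d}
If $n=1$, $\psi\in L^1$ and $u_0\not\equiv\bar u$, then $\inf_\cA J>0$.
\end{proposition}
\begin{proof}
Let $\Psi(x)=\int_0^x\psi$, which is bounded. For $u\in\cA$ set $w=u+\Psi\star\rho$, $f=\phi-u\,\psi\star\rho$ and $M(x,t)=\int_{-\infty}^x\rho$. Then
\begin{equation}\label{cons}
\pa_tw+\pa_x(u^2/2)=f ,
\end{equation}
and, since $\pa_tM=-\rho u$,
\begin{equation}\label{inter}
\pa_t(Mw)+\pa_x(Mu^2/2)=Mf-\tfrac12\rho u^2-\rho u\,\Psi\star\rho\le Mf-\tfrac14\rho u^2+\|\Psi\|_{L^\infty}^2\rho .
\end{equation}
Suppose that $J(u_j)\to0$, so that $u_j,f_j\to0$ in $L^2$. Testing \eqref{inter} with $(T-t)\chi(x)$, where $0\le\chi\in C_c^\infty$, we find $\int_0^{T/2}\!\int\chi\rho_ju_j^2\le C_\chi$. The continuity equation then gives
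\[
\Big|\int\zeta\,(\rho_j(t)-\rho_0)\,dx\Big|\le C_\zeta\sqrt t\qquad\text{for }\zeta\in C_c^1,\ t\le T/2 .
\]
All these measures have mass one. Hence, for every bounded continuous $\zeta$, the left-hand side tends to zero as $t\to0$, uniformly in $j$.

Along a subsequence, $u_j(t)\to0$ in $L^2$ for almost every $t$. For such $t$ and $\chi\in C_c^\infty$, equation \eqref{cons} yields
\[
\int\chi u_0\,dx=\lim_{j\to\infty}\int\chi\,\Psi\star(\rho_j(t)-\rho_0)\,dx .
\]
Letting $t\to0$ we obtain $u_0\equiv0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:deg}
Assume \eqref{H}, $\psi\in L^1$ and $0\ne u_0-\bar u\in L^2$. Then, for all $\gamma,T>0$:
\begin{itemize}
\item if $n=1$, then $\inf_\cA J>0$;
\item if $n\ge2$, then $\inf_\cA J=0$, and the infimum is not attained.
\end{itemize}
\end{theorem}
\begin{proof}
The case $n=1$ is Proposition \ref{prop:1d}. For $n\ge2$ take $v=\zeta(t)u_0(x)$, where $\zeta$ is smooth, $\zeta(0)=1$, and $\|\zeta\|_{L^2}$ is as small as we like. The control of $v$ belongs to $L^2$, since $\psi,u_0\in L^2$. Proposition \ref{prop:h} now gives $\inf J=0$. Finally, $J(u)=0$ would force $u_0\equiv0$.
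\end{proof}

\subsection{The weighted functional and the particle limit}
We place particles and fluids in a common Lagrangian framework, as in \cite{CLOS}; measures on $H^2$ paths are also used in \cite{BGV,CCG}. Let $\cH=H^2(0,T;\R^n)$. A \emph{plan} is a random path $X\in L^2(\Omega;\cH)$ on some probability space $\Omega$. Its \emph{initial law} is the law of $(X(0),\dot X(0))$.

For a function $f$ on $\Omega$ we write $[f]=f(\omega)-f(\omega')$, and we denote by $\E'$ the integral in $\omega'$. At each time define
\begin{equation}\label{L}
L_Xf:=\E'\big(\psi([X])[f]\big),\qquad\text{so that}\qquad\langle L_Xf,g\rangle=\tfrac12\E\E'\big(\psi([X])[f]\cdot[g]\big).
\end{equation}
This is a nonnegative self-adjoint operator on $L^2(\Omega;\R^n)$ of norm at most $2\|\psi\|_{L^\infty}$. The control and the cost of a plan are
\[
\Phi_X:=\ddot X+L_X\dot X,\qquad\cJ(X):=\E\int_0^T\big(|\dot X-\bar u|^2+\gamma|\Phi_X|^2\big)\,dt .
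\]
The cost depends only on the law of $X$. Solutions of \eqref{micro} are the plans on $\Omega=\{1,\dots,N\}$ with the uniform measure. For $u\in\cA$, the flow $X^u$ is a plan on $(\R^n,\rho_0)$ with $\cJ(X^u)=J_\rho(u)$ and with initial law
\[
\mu_0:=(\mathrm{id},u_0)_\#\rho_0 .
\]
We set
\[
\cV:=\inf\{\cJ(X):X\text{ has initial law }\mu_0\}.
\]
When $n=1$, a plan is called \emph{ordered} if almost surely $[X(t)][X(0)]\ge0$ for all $t$. Every flow $X^u$ is then ordered. We write $W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:comp}
\begin{itemize}
\item[(i)] $\cJ$ is continuous with respect to $W_2$ convergence of laws on $\cH$.
\item[(ii)] Let $X_j$ be plans with bounded costs whose initial laws converge to $\mu_0$ in $W_2$. Then there is a plan $X$ with initial law $\mu_0$ and $\cJ(X)\le\liminf\cJ(X_j)$. It can be taken ordered if all $X_j$ are ordered.
\end{itemize}
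\end{lemma}
\begin{proof}
(i). We may realize the plans on one space so that $X_j\to X$ in $L^2(\Omega;\cH)$. Then
\begin{equation}\label{split}
L_{X_j}\dot X_j-L_X\dot X=L_{X_j}(\dot X_j-\dot X)+(L_{X_j}-L_X)\dot X
\end{equation}
tends to zero in $L^2$, the last term by dominated convergence.

(ii). Pass to a subsequence realizing the lower limit. The $X_j$ are bounded in $L^2(\Omega;\cH)$, so their laws are tight on $C^1([0,T])$. By the theorems of Prokhorov and Skorokhod we may assume that $X_j\to X$ in $C^1$ almost surely. The convergence is then weak in $L^2(\Omega;\cH)$ and strong in $L^1(\Omega;C^1)$. Thus \eqref{split} tends to zero in $L^1$, and $\Phi_{X_j}\rightharpoonup\Phi_X$ in $L^2$. The inequality follows by weak lower semicontinuity. The order is preserved by almost sure convergence.
\end{proof}

We next show that a smooth flow can gather the fluid into droplets at small cost and carry them along any curves that do not meet. Let $F(a,t):=a+tu_0(a)$ be the free flow. For $0<\ell\le1$ and $i\in\mathbb Z^n$, let $Q_i$ be the open cube with center $a_i=\ell i$ and side $\ell$. Let $I_\ell$ be the finite set of indices with $\int_{Q_i}\rho_0>0$.

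\begin{lemma}\label{lem:drop}
Let $0<2h<T$ and $2h\|\nabla u_0\|_{L^\infty}<1$. Let $x_i$, $i\in I_\ell$, be smooth curves on $[0,T]$ which are pairwise distinct at every time and satisfy $x_i(t)=F(a_i,t)$ for $t\le h$. Then there is $u\in\cA$ with
\[
\sum_{i\in I_\ell}\int_{Q_i}\|X^u(a,\cdot)-x_i\|_\cH^2\,\rho_0(a)\,da\le C_h\ell^2 ,
\]
where $C_h$ does not depend on $\ell$ or on the curves.
\end{lemma}
\begin{proof}
Take a smooth function $0\le s(t)\le2h$ with $s(t)=t$ on $[0,h]$. Let $b$ be the velocity field of the diffeomorphisms $a\mapsto a+s(t)u_0(a)$. Let $r>0$ be smaller than the least distance between the curves, and let $\chi\in C_c^\infty(B_1)$ satisfy $\chi(0)=1$. The flow $Y_t$ of
\[
b(x,t)+\sum_{i\in I_\ell}\chi\Big(\frac{x-x_i(t)}r\Big)\big(\dot x_i(t)-b(x_i(t),t)\big)
\]
satisfies $Y_t(a_i)=x_i(t)$ for all $t$, and $Y_t=F(\cdot,t)$ for $t\le h$.

Let $c_\delta$ act on each coordinate by a smooth function with positive derivative which approximates the staircase with steps $\ell$. We arrange that $c_\delta-\mathrm{id}$ is $\ell$-periodic and bounded by $C\ell$, and that $c_\delta\to a_i$ pointwise on $Q_i$ as $\delta\to0$. Take a smooth $0\le\zeta\le1$ which vanishes near $t=0$ and equals $1$ for $t\ge h$, and put
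\[
C_t:=(1-\zeta(t))\,\mathrm{id}+\zeta(t)c_\delta,\qquad X(\cdot,t):=Y_t\circ C_t .
\]
Each $C_t$ is a diffeomorphism which differs from the identity by a periodic map. Hence $X$ is the flow of a field $u\in\cA$.

Let $a\in Q_i$. On $[0,h]$, the curve $C_t(a)-a_i$ and its first two derivatives are bounded by $C_h\ell$. The same is therefore true of $X(a,t)-x_i(t)=F(C_t(a),t)-F(a_i,t)$. On $[h,T]$ we have $X(a,t)=Y_t(c_\delta(a))$. Since $Y$ does not depend on $\delta$, this converges boundedly to $x_i$ in $C^2([h,T])$ as $\delta\to0$. It remains to choose $\delta$ small.
\end{proof}

\begin{proposition}\label{prop:dense}
Let $X$ be a plan with initial law $\mu_0$. If $n=1$, assume that it is ordered. Then the law of $X$ is a $W_2$ limit of laws of flows $X^u$ with $u\in\cA$.
\end{proposition}
\begin{proof}
Write $X=F(X(0),\cdot)+W$, so that $W(0)=\dot W(0)=0$. Let $\zeta_h(t)=\zeta(t/h)$, where $0\le\zeta\le1$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. From $|W(t)|+t|\dot W(t)|\le2t^{3/2}\|\ddot W\|_{L^2(0,t)}$ we get
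\[
\|(1-\zeta_h)W\|_\cH\le C\|\ddot W\|_{L^2(0,2h)} .
\]
It is thus enough to approximate $F(X(0),\cdot)+\zeta_hW$ for a fixed small $h$. By Lemma \ref{lem:drop}, we only have to find curves $x_i$ as in that lemma such that $\sum_i(\int_{Q_i}\rho_0)\delta_{x_i}$ converges to the required law as $\ell\to0$.

\emph{The case $n\ge2$.} After a further approximation, $\zeta_hW$ is replaced by a variable with finitely many values $w_1,\dots,w_P$, which are smooth and vanish on $[0,h]$. Let $\theta_p(a)$ be the conditional probability of $w_p$ given $X(0)=a$, defined on all of $\R^n$ with $\sum_p\theta_p=1$.

Take $\ell=m^{-2}$ and group the cubes into cubic blocks of side $1/m$. Give each cube a label $p(i)$ so that, in each block, the proportion of cubes with label $p$ differs from the mean of $\theta_p$ by at most $m^{-n}$. The indicator function of the union of the cubes with label $p$ then converges weakly-$*$ to $\theta_p$. Consequently the curves
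\[
x_i(t):=F(a_i,t)+w_{p(i)}(t)+\beta(t)z_i,\qquad|z_i|\le\ell,
\]
give the required limit. Here $\beta$ is a fixed smooth function which is zero on $[0,h]$ and positive on $(h,T]$. The convergence holds in $W_2$ because the curves stay in a bounded subset of $\cH$.

The curves are distinct for $t\le h$. If $x_i$ and $x_j$ meet later, then $z_i-z_j$ lies in the image of a smooth map $(h,T]\to\R^n$ which does not depend on the $z$'s. This image is a null set because $n\ge2$. Hence almost every choice of $(z_i)$ avoids all collisions.

\emph{The case $n=1$.} The law of $(X(0),X(t))$ has monotone support, and at most countably many vertical sections of a monotone set contain more than one point. Since $\rho_0$ has no atoms, $X(t)$ is a function of $X(0)$. Using rational times, we may therefore take $\Omega=(\R,\rho_0)$.

Let $y_i\in\cH$ be the $\rho_0$-average of $X$ over $Q_i$. The step function with these values converges to $X$ in $L^2(\rho_0;\cH)$, and $y_i\le y_j$ for $i<j$. Adding $\ell a_i$ and smoothing in time, we make the $y_i$ smooth and strictly ordered, at the price of an error $O(\ell)$. The curves $x_i:=(1-\zeta_h)F(a_i,\cdot)+\zeta_hy_i$ are strictly ordered as well, since $F(\cdot,t)$ is increasing for $t\le2h$. They give the required limit.
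\end{proof}

We can now identify the limit of the particle problems.

\begin{theorem}\label{thm:limit}
Assume \eqref{H}, and suppose that $\mu_0^N:=\frac1N\sum_i\delta_{(x_i(0),v_i(0))}\to\mu_0$ in $W_2$. Then, for all $\gamma,T>0$, the value $\cV$ is attained by a plan and $\cV_N\to\cV$. Moreover:
\begin{itemize}
\item if $n\ge2$, then $\inf_\cA J_\rho=\cV=\lim_{N\to\infty}\cV_N$;
\item if $n=1$, then $\inf_\cA J_\rho$ is the minimum of $\cJ$ over ordered plans with initial law $\mu_0$. In particular, it equals $\cV$ if and only if some optimal plan is ordered.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:comp}(ii) shows that both minima exist and that $\liminf\cV_N\ge\cV$. Let $X$ be an optimal plan. By the law of large numbers, its law is a $W_2$ limit of empirical measures of $N$ paths. The initial laws of these are at distance $o(1)$ from $\mu_0^N$, and this distance is realized by a permutation. Adding an affine function to each path, we obtain solutions of \eqref{micro} with the prescribed initial data whose laws have the same limit. Lemma \ref{lem:comp}(i) gives $\limsup\cV_N\le\cV$. The statements on $J_\rho$ follow from Proposition \ref{prop:dense} and Lemma \ref{lem:comp}(i).
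\end{proof}

\begin{remark}
The convergence $\cV_N\to\cV$ is of the type proved in \cite{FLOS,CLOS}. The new point is the identification of $\cV$ with the value of a problem posed on smooth single-valued velocity fields.
\end{remark}

\section{Critical thresholds for the optimally controlled system}\label{sec3}
We now ask when $\cV$ is attained in $\cA$. Fix a closed ball $\cB\subset\R^n$ of radius $U$ which contains the range of $u_0$, and a number $\kappa\ge\sqrt\gamma\|\psi\|_{L^\infty}$. Let $\e$ be as in \eqref{eps}. With
\[
k(x):=(\psi\star\rho_0)(x),\qquad\lambda(x):=\sqrt{k(x)^2+1/\gamma},
\]
we define
\begin{equation}\label{tau}
\tau(x,t):=\int_0^t\frac{\lambda\cosh\lambda(T-s)+k\sinh\lambda(T-s)}{\lambda\cosh\lambda T+k\sinh\lambda T}\,ds
\end{equation}
and the critical rate
\begin{equation}\label{Lambda}
\Lambda_T(x):=\frac1{\tau(x,T)}=\lambda\,\frac{\lambda\cosh\lambda T+k\sinh\lambda T}{\lambda\sinh\lambda T+k(\cosh\lambda T-1)} .
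\end{equation}
One checks directly that $\pa_t\tau\ge e^{-\lambda t}$, that $\Lambda_T>\lambda$, and that $\Lambda_T\to\lambda$ as $T\to\infty$.

For a matrix $A$ let $\sigma(A):=\operatorname{sgn}(\det A)\min_{|e|=1}|Ae|$ be its signed distance from the singular matrices. The threshold will be expressed through
\begin{equation}\label{d}
d_T(x):=\min_{0\le s\le1/\Lambda_T(x)}\sigma\big(I+s\nabla u_0(x)\big).
\end{equation}
Thus $d_T(x)>0$ if and only if $\nabla u_0(x)$ has no eigenvalue in $(-\infty,-\Lambda_T(x)]$. Likewise, $d_T(x)<0$ if and only if it has an eigenvalue of odd algebraic multiplicity in $(-\infty,-\Lambda_T(x))$.

The substitution $(t,u,\psi,\phi)\to(t/\sqrt\gamma,\sqrt\gamma u,\sqrt\gamma\psi,\gamma\phi)$ reduces the problem to $\gamma=1$, and it preserves $\kappa$, $\e$ and $d_T$. We assume $\gamma=1$ until the statement of Theorem \ref{thm:ct}. The constants $C$, and the meaning of ``$\e$ is small'', depend only on $\kappa$.

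For a plan $X$ with velocity $V$ and control $\Phi$, the optimality system is
\begin{equation}\label{OS}
\begin{aligned}
&\dot X=V,\qquad\dot V=-L_XV+\Phi,\\
&\dot\Phi=V+L_X\Phi+\int_t^TG\,ds,\qquad\Phi(T)=0,
\end{aligned}
\end{equation}
where $G:=\E'\big(\nabla\psi([X])\,[V]\cdot[\Phi]\big)$; see \cite{BBCK} for optimality conditions in the particle case. We will construct a solution and verify directly that it is the global minimizer.

We start from a linear estimate, obtained by the splitting into stable and unstable modes that is standard in turnpike theory \cite{TZ}. For a function of time with values in a normed space, set $\|f\|_*:=\sup_{0\le t\le T}e^{t/2}|f(t)|$.

\begin{lemma}\label{lem:lin}
Let $B$ be a bounded nonnegative self-adjoint operator on a Hilbert space, and let $f,g$ be continuous. Then the problem
\begin{equation}\label{lin}
\dot V=-BV+\Phi+f,\quad\dot\Phi=V+B\Phi+g,\quad V(0)=v_0,\quad\Phi(T)=0
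\end{equation}
has a unique solution, and $\|(V,\Phi)\|_*\le C(|v_0|+\|(f,g)\|_*)$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $D=(B^2+I)^{1/2}\ge I$ and $S=D-B$. Then $0\le S\le I$ and $I-SB=SD$. In the variables $z=V-S\Phi$ and $y=\Phi+SV$, problem \eqref{lin} is equivalent to
\begin{gather*}
\dot z=-Dz+f-Sg,\qquad\dot y=Dy+g+Sf,\\
z(0)+Sy(0)=(I+S^2)v_0,\qquad y(T)=Sz(T).
\end{gather*}
Let $z_1,y_1$ solve the two differential equations with $z_1(0)=y_1(T)=0$. Duhamel's formula gives $\|(z_1,y_1)\|_*\le C\|(f,g)\|_*$. We must have $z=e^{-tD}z(0)+z_1$ and $y=e^{-(T-t)D}Sz(T)+y_1$, and the remaining condition reads
\[
(I+S^2e^{-2TD})z(0)=(I+S^2)v_0-Sy_1(0)-S^2e^{-TD}z_1(T).
\]
The operator on the left is at least $I$. This determines $z(0)$ and yields the estimate.
\end{proof}

For functions on $\Omega\times[0,T]$ we write $\|\cdot\|_{*,2}$ and $\|\cdot\|_{*,\infty}$ for the norm $\|\cdot\|_*$ built on $L^2(\Omega)$ and on the supremum over all of $\Omega$, respectively.

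\begin{lemma}\label{lem:fix}
Let $\e$ be small, and let $\mu$ be a probability measure on $\Omega=\R^n\times\cB$ with finite second moment. Then \eqref{OS} has a solution $(X^\mu,V^\mu,\Phi^\mu)(z,t)$, continuous on $\Omega\times[0,T]$, with $(X^\mu,V^\mu)(z,0)=z$ and
\begin{equation}\label{decay}
|[V^\mu]|+|[\Phi^\mu]|\le CUe^{-t/2} .
\end{equation}
If $Z,\tilde Z$ are random variables with two such laws $\mu,\tilde\mu$, then the differences $\delta X=X^{\tilde\mu}(\tilde Z)-X^\mu(Z)$, and similarly $\delta V$ and $\delta\Phi$, satisfy
\begin{equation}\label{stab}
\sup_t\|\delta X(t)\|_{L^2}+\|(\delta V,\delta\Phi)\|_{*,2}\le C\|\tilde Z-Z\|_{L^2}.
\end{equation}
\end{lemma}
\begin{proof}
The interaction terms contain only differences. So we may add to a solution of \eqref{OS} any deterministic solution of $\dot X=V$, $\dot V=\Phi$, $\dot\Phi=V$ with $X(0)=\Phi(T)=0$. This allows us to assume that $\cB$ is centered at the origin.

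Write $z=(x,v)$, and let $L_0$ be the operator \eqref{L} at the initial positions. Then $L_0=k^\mu-K$, where $k^\mu=\E'\psi([x])$ and $Kf=\E'(\psi([x])f(z'))$. The operator $K$ maps $L^2(\mu)$ into bounded continuous functions, with norm at most $\kappa$.

Given bounded continuous $f,g$, solve \eqref{lin} in $L^2(\mu)$ with $B=L_0$ and $v_0=v$. Then, for each $z$, solve \eqref{lin} in $\R^n$ with $B=k^\mu(z)$ and sources $f+KV$ and $g-K\Phi$. By uniqueness for the multiplication operator $k^\mu$, the result is a representative of the $L^2$ solution. It is continuous and solves the equations for every $z$. The two applications of Lemma \ref{lem:lin} give, for $Y=(V,\Phi)$,
\begin{equation}\label{sup}
\|Y\|_{*,\infty}\le C_0\big(U+\|(f,g)\|_{*,\infty}\big),\qquad C_0=C_0(\kappa).
\end{equation}

System \eqref{OS} is \eqref{lin} with $B=L_0$, $X=x+\int_0^tV$ and
\[
(f,g)=\mathcal N(X,Y):=\Big(-(L_X-L_0)V,\ (L_X-L_0)\Phi+\int_t^TG\,ds\Big).
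\]
Let $R=2C_0U$ and $\|Y\|_{*,\infty}\le R$, so that $|X-x|\le2R$. Let $(\tilde X,\tilde Y)$ be any other pair with $\|\tilde Y\|_{*,\infty}\le R$, and denote differences by $\delta$. Pointwise we have
\begin{align*}
|(L_{\tilde X}-L_X)\tilde Y|&\le CR\|\nabla\psi\|_{L^\infty}e^{-t/2}\,\E'|[\delta X]|,\\
|(L_X-L_0)\delta Y|&\le CR\|\nabla\psi\|_{L^\infty}\,\E'|[\delta Y]|,\\
|\delta G|&\le CR^2\|\nabla^2\psi\|_{L^\infty}e^{-t}\,\E'|[\delta X]|+CR\|\nabla\psi\|_{L^\infty}e^{-t/2}\,\E'|[\delta Y]| .
\end{align*}
Hence, for $p=2$ and $p=\infty$,
\begin{equation}\label{lip}
\|\mathcal N(\tilde X,\tilde Y)-\mathcal N(X,Y)\|_{*,p}\le C\e\Big(\sup_t\|\delta X(t)\|_{L^p}+\|\delta Y\|_{*,p}\Big).
\end{equation}
When $\delta\dot X=\delta V$ we also have $\sup_t\|\delta X\|_{L^p}\le\|\delta X(0)\|_{L^p}+2\|\delta Y\|_{*,p}$. Since $\mathcal N(x,0)=0$, estimates \eqref{sup} and \eqref{lip} give a contraction of the ball of radius $R$ when $\e$ is small. Its fixed point satisfies \eqref{decay}.

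For \eqref{stab}, write both solutions on the space carrying $(Z,\tilde Z)$, using in both the operator $L_0$ of $Z$. Apply Lemma \ref{lem:lin} in $L^2$ to their difference, and use \eqref{lip} with $p=2$.
\end{proof}

\begin{proposition}\label{prop:ver}
Let $\e$ be small and let $\mu$ be as in Lemma \ref{lem:fix}. Let $\tilde X$ be any plan whose initial value $Z$ has law $\mu$, and let $X=X^\mu(Z)$. Then
\begin{equation}\label{coer}
\cJ(\tilde X)\ge\cJ(X)+\frac12\,\E\int_0^T\big(|\dot{\tilde X}-\dot X|^2+|\Phi_{\tilde X}-\Phi_X|^2\big)\,dt .
\end{equation}
\end{proposition}
\begin{proof}
Write $V=\dot X$ and $\Phi=\Phi_X=\Phi^\mu(Z)$, and denote differences by $\delta$. Then
\[
\delta\Phi=\delta\dot V+L_X\delta V+(L_{\tilde X}-L_X)(V+\delta V).
\]
Since $\delta X(0)=\delta V(0)=\Phi(T)=0$, integration by parts and \eqref{OS} give
\[
\int_0^T\big(\langle V,\delta V\rangle+\langle\Phi,\delta\dot V+L_X\delta V\rangle\big)\,dt=-\int_0^T\langle G,\delta X\rangle\,dt .
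\]
Therefore $\cJ(\tilde X)-\cJ(X)=\int_0^T(\|\delta V\|_{L^2}^2+\|\delta\Phi\|_{L^2}^2+\mathcal R)\,dt$. By \eqref{L} and the oddness of $\nabla\psi$, the remainder is
\begin{align*}
\mathcal R={}&\E\E'\Big(\big(\psi([\tilde X])-\psi([X])\big)[\Phi]\cdot[\delta V]\Big)\\
&+\E\E'\Big(\big(\psi([\tilde X])-\psi([X])-\nabla\psi([X])\cdot[\delta X]\big)[\Phi]\cdot[V]\Big).
\end{align*}
Taylor's formula and \eqref{decay} yield
\[
|\mathcal R|\le C\e\,e^{-t/2}\big(\|\delta X\|_{L^2}^2+\|\delta V\|_{L^2}^2\big),
\]
with no assumption on the size of $\tilde X$. As $\|\delta X(t)\|_{L^2}^2\le t\int_0^T\|\delta V\|_{L^2}^2$, we obtain $\int_0^T|\mathcal R|\le C\e\int_0^T\|\delta V\|_{L^2}^2$, and \eqref{coer} follows.
\end{proof}

In particular, the optimal plan with initial law $\mu_0$ is unique in law. It is given by
\[
(X^*,V^*,\Phi^*)(a,t):=(X^{\mu_0},V^{\mu_0},\Phi^{\mu_0})\big((a,u_0(a)),t\big),\qquad a\in\R^n .
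\]
It remains to decide whether $X^*$ is a flow of diffeomorphisms. The next estimate is uniform in the size of $\nabla u_0$.

\begin{proposition}\label{prop:jac}
Let $\e$ be small. Then $(X^*,V^*,\Phi^*)$ is smooth. With $A(a,t):=I+\tau(a,t)\nabla u_0(a)$, we have for all $e\in\R^n$
\begin{equation}\label{jac}
|(\nabla X^*-A)e|\le C_1\e\,(|e|+|Ae|),\qquad C_1=C_1(\kappa),
\end{equation}
and
\begin{equation}\label{grad}
|\nabla V^*|+|\nabla\Phi^*|\le C\big(1+|\nabla u_0(a)|\big)\exp(-t/2).
\end{equation}
\end{proposition}
\begin{proof}
Differentiating \eqref{OS} repeatedly shows that all time derivatives of the solution are continuous in $(a,t)$. Regard the variables integrated by $\E'$ as given. Then, for each $a$, system \eqref{OS} is a boundary value problem for a single path, with smooth coefficients and with initial data $(a,u_0(a))$.

Let $(\xi,w,\varphi)$ solve the linearization of this problem at $(X^*,V^*,\Phi^*)(a,\cdot)$. Then $\dot\xi=w$, and $(w,\varphi)$ solves \eqref{lin} in $\R^n$ with $B=k(a)$ and
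\begin{align*}
f={}&-\big(\E'\psi-k(a)\big)w-\E'\big((\nabla\psi\cdot\xi)[V^*]\big),\\
g={}&\big(\E'\psi-k(a)\big)\varphi+\E'\big((\nabla\psi\cdot\xi)[\Phi^*]\big)\\
&+\int_t^T\E'\Big(\nabla^2\psi\,\xi\;[V^*]\cdot[\Phi^*]+\nabla\psi\,\big(w\cdot[\Phi^*]+[V^*]\cdot\varphi\big)\Big)\,ds .
\end{align*}
Here $\psi$ and its derivatives are evaluated at $[X^*]$. By \eqref{decay} we have $|\E'\psi-k(a)|\le C\e$, and hence $\|(f,g)\|_*\le C\e(|\xi(0)|+\|(w,\varphi)\|_*)$. When $f=g=0$, the solution of \eqref{lin} has $w=\pa_t\tau(a,t)\,w(0)$, because it satisfies $\ddot w=\lambda^2w$ and $\dot w(T)+kw(T)=0$. For small $\e$, Lemma \ref{lem:lin} therefore gives
\begin{equation}\label{linest}
\begin{aligned}
\|(w,\varphi)\|_*&\le C\big(|\xi(0)|+|w(0)|\big),\\
\|w-\pa_t\tau\,w(0)\|_*&\le C\e\big(|\xi(0)|+|w(0)|\big).
\end{aligned}
\end{equation}

Write the boundary value problem as an integral equation for $(V,\Phi)$ in $C([0,T];\R^{2n})$. Its derivative is the identity plus a compact operator. It is injective by \eqref{linest}, hence invertible. The implicit function theorem gives a locally unique solution depending smoothly on $a$. By continuity in $a$, this solution is $(V^*,\Phi^*)$. The equations then give smoothness in $(a,t)$.

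Finally take $\xi(0)=e$ and $w(0)=\nabla u_0(a)e$. The first line of \eqref{linest} is \eqref{grad}. Integrating the second one, we find
\[
|(\nabla X^*-A)e|\le C\e\min\{t,1\}\big(|e|+|\nabla u_0e|\big).
\]
Since $\pa_t\tau\ge\exp(-\lambda t)$, we have $\min\{t,1\}\le C\tau$. As $\tau|\nabla u_0e|\le|e|+|Ae|$, this proves \eqref{jac}.
\end{proof}

We collect these facts in the main theorem, stated again for general $\gamma$.

\begin{theorem}\label{thm:ct}
For every $\kappa>0$ there are $\e_0,C_*>0$, depending only on $\kappa$ and with $C_*\e_0<1$, such that the following holds for all $n\ge1$ and $\gamma,T>0$. Assume \eqref{H}, $\sqrt\gamma\|\psi\|_{L^\infty}\le\kappa$ and $\e\le\e_0$.
\begin{itemize}
\item (Subcritical region) Suppose that $\inf_{\R^n}d_T>C_*\e$. Then $J_\rho$ has a minimizer $u^*\in\cA$, and $J_\rho(u^*)=\cV$. Its density $\rho^*$ is unique, and $u^*,\phi^*$ are unique on the support of $\rho^*$.

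If moreover all $v_i(0)\in\cB$, then the particle problem \eqref{VN} has a unique solution, and for $0\le t\le T$
\begin{equation}\label{rate}
\begin{aligned}
&W_2^2\Big(\frac1N\sum_i\delta_{x_i(t)},\rho^*(t)\Big)\le C\,W_2^2(\mu_0^N,\mu_0),\\
&\frac1N\sum_i\big(|v_i-u^*(x_i,t)|^2+|\phi_i-\phi^*(x_i,t)|^2\big)\le Ce^{-t/\sqrt\gamma}\,W_2^2(\mu_0^N,\mu_0).
\end{aligned}
\end{equation}
Here $C$ depends only on $\kappa$, $\gamma$, $\|\nabla u_0\|_{L^\infty}$ and a positive lower bound for $d_T$.

\item (Supercritical region) Suppose that $d_T(a)<-C_*\e$ at a point where $\rho_0(a)>0$. Then $J_\rho(u)>\cV$ for every $u\in\cA$, and at some time $t_*<T$ the positions of the optimal plan do not have a bounded density.

If $n=1$, then $\inf_\cA J_\rho>\cV$. If $n\ge2$, then $J_\rho$ has no minimizer in $\cA$, and $\|\rho_j(t_*)\|_{L^\infty}\to\infty$ along every minimizing sequence.
\end{itemize}
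\end{theorem}
\begin{proof}
We scale to $\gamma=1$. Take $C_*=4C_1$, and take $\e_0\le1/(8C_1)$ so small that the preceding results apply. If $|\sigma(A)|>C_*\e$, then \eqref{jac} gives $|(\nabla X^*-A)e|\le\frac12|Ae|$ for all $e$. In that case $\nabla X^*=(I+E)A$ with $|E|\le\frac12$, so that
\begin{equation}\label{sign}
\operatorname{sgn}\det\nabla X^*=\operatorname{sgn}\det A,\qquad|(\nabla X^*)^{-1}|\le2/|\sigma(A)| .
\end{equation}
Note also that $\tau(a,\cdot)$ maps $[0,T]$ onto $[0,1/\Lambda_T(a)]$.

\emph{Subcritical region.} By \eqref{sign}, $X^*(\cdot,t)$ is a local diffeomorphism. It is at bounded distance from the identity, hence proper, and so it is a diffeomorphism of $\R^n$ by Hadamard's theorem. Set $u^*=V^*\circ(X^*)^{-1}$. By \eqref{decay}, \eqref{grad} and \eqref{sign} we have $u^*\in\cA$. By \eqref{OS} its control is $\phi^*=\Phi^*\circ(X^*)^{-1}$, and
\begin{equation}\label{lipu}
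\|\nabla u^*(t)\|_{L^\infty}+\|\nabla\phi^*(t)\|_{L^\infty}\le Ce^{-t/2}\,\frac{1+\|\nabla u_0\|_{L^\infty}}{\inf d_T}.
\end{equation}
Proposition \ref{prop:ver} shows that $J_\rho(u^*)=\cV$, and that the flow of any minimizer equals $X^*$ on the support of $\rho_0$.

The same proposition, with $\mu=\mu_0^N$, identifies the unique optimal particles as $x_i=X^{\mu_0^N}(x_i(0),v_i(0))$. We obtain \eqref{rate} from \eqref{stab}, applied to an optimal coupling of $\mu_0^N$ and $\mu_0$, together with \eqref{lipu}.

\emph{Supercritical region.} By \eqref{sign}, $\det\nabla X^*(a,t)<0$ for some $t\le T$. If $J_\rho(u)=\cV$ for some $u\in\cA$, then $X^u=X^*$ near $a$ by \eqref{coer}. This contradicts $\det\nabla X^u>0$.

There is $t_*<T$ with $\det\nabla X^*(a,t_*)=0$. The set $X^*(B_r(a),t_*)$ has volume $o(r^n)$ and carries mass at least $cr^n$. Hence $X^*(t_*)_\#\rho_0$ has no bounded density.

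If $n=1$, then $X^*(\cdot,t)$ is decreasing near $a$, so the optimal plan is not ordered. Theorem \ref{thm:limit} gives $\inf J_\rho>\cV$. If $n\ge2$, that theorem gives $\inf J_\rho=\cV$, so there is no minimizer. By \eqref{coer}, every minimizing sequence then satisfies $X^{u_j}(t_*)\to X^*(t_*)$ in $L^2(\rho_0)$. Thus $\rho_j(t_*)\rightharpoonup X^*(t_*)_\#\rho_0$, and no subsequence is bounded in $L^\infty$.
\end{proof}

\begin{remark}[One dimension]
For $n=1$ we have $d_T=\min\{1,1+\pa_xu_0/\Lambda_T\}$. The two regions are therefore
\[
\inf_\R\frac{\pa_xu_0}{\Lambda_T}>-1+C_*\e\qquad\text{and}\qquad\inf_{\{\rho_0>0\}}\frac{\pa_xu_0}{\Lambda_T}<-1-C_*\e .
\]
For constant $\psi$ one has $\e=0$, whatever the amplitude of $u_0$.
\end{remark}

\begin{remark}[Strong control]
Since $\Lambda_T\ge\gamma^{-1/2}$, any data satisfying \eqref{H} are subcritical for all horizons once $\gamma$ is small enough.

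The theorem also covers large data of critical size. Fix $\psi$, $\rho_0$ and $T$, let $n=1$, and take $u_0=\gamma^{-1/2}w_0$. As $\gamma\to0$ we have $\e=O(\sqrt\gamma)$ and $\sqrt\gamma\Lambda_T\to1$, so the threshold tends to $\pa_xw_0=-1$. On the other hand, \eqref{ACHthr} holds for every $w_0$ when $\gamma$ is small. Thus the instantaneous feedback can keep the solution smooth while the optimal particles concentrate and cross.
\end{remark}

\section{Non-existence at large amplitude}\label{sec4}
When $\e$ is large, existence can fail for a second reason. Alignment with other agents slows a flock down at no cost, so it may be optimal to split the flock and send its parts to different neighbors.

\begin{proposition}\label{prop:ex}
Let $n=2$, $\gamma=T=1$ and $\bar u=0$. For every $\eta\in(0,1)$ there are data satisfying \eqref{H}, with $\psi$ radial and nonincreasing, $\|\psi\|_{L^\infty}=2$, $|u_0|\le1$ and $|\nabla u_0|\le\eta$, such that $J_\rho$ has no minimizer in $\cA$. These data satisfy $d_T\ge1-\eta$.
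\end{proposition}
\begin{proof}
We choose first $R$ large and then $\alpha>0$ small, and we set $\delta=R^{-5}$. Let $\psi=2$ on $B_{R-2\delta}$ and $\psi=0$ outside $B_{R-\delta}$. Let
\[
\rho_0=(1-\alpha)\rho^1+\alpha\rho^2,\qquad u_0(x)=\chi(x/R)\,e_1 .
\]
Here $\rho^1$ has mass $\frac12$ in each of the balls $B_\delta(\pm Re_2)$, and $\rho^2$ is a probability density which is positive exactly on $B_1$. The function $0\le\chi\le1$ equals $1$ on $B_{1/4}$ and is supported in $B_{1/2}$. Then $|\nabla u_0|\le C/R\le\eta$, and $d_T\ge1-\eta$ because $\Lambda_T\ge1$.

The function $q=\psi\star\rho^1$ takes values in $[0,1]$. It equals $1$ on $B_{R-3\delta}(\pm Re_2)$ and vanishes outside the two tangent discs $B_R(\pm Re_2)$. In particular,
\begin{equation}\label{q}
q=1\ \text{ if }\ 2R|x_2|-|x|^2\ge6R^{-4},\qquad q=0\ \text{ if }\ 2R|x_2|\le x_1^2 .
\end{equation}
Suppose that $u\in\cA$ is a minimizer. By Theorem \ref{thm:limit}, its flow $X$ is optimal among all plans. Let $V=\dot X$ and $\Phi=\Phi_X$.

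\emph{Step 1: optimality of single paths.} Let $a\in B_1$ and $x=X(a,\cdot)$, and let $\tilde x$ be a smooth path with the same initial position and velocity. Compare $X$ with the plan $X+(\tilde x-x)\mathbf 1_{B_r(a)}$. Dividing the difference of the costs by $\int_{B_r(a)}\rho_0$ and letting $r\to0$, we find $\cI(x)\le\cI(\tilde x)$, where
\begin{align*}
\cI(x):={}&\int_0^1\Big(|\dot x|^2+\big|\ddot x+\E\big(\psi(x-X)(\dot x-V)\big)\big|^2\Big)dt\\
&+2\int_0^1\E\big(\psi(x-X)\,\Phi\cdot(V-\dot x)\big)\,dt .
\end{align*}
The last term accounts for the change in the controls of the other agents.

Comparison with the free flow $F$ gives $\cJ(X)\le C\alpha$. Hence $V$ and $\Phi$ are $O(\sqrt\alpha)$ in $L^2(\rho_0\,da\,dt)$, and $|\E\psi(\cdot-X)-q|\le C_R\sqrt\alpha$. It follows that $|\cI-\cI_0|\le C_R\sqrt\alpha\,(1+\cI_0)$, where
\[
\cI_0(x):=\int_0^1\big(|\dot x|^2+|\ddot x+q(x)\dot x|^2\big)\,dt .
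\]
Let $p$ solve $\dot p=p^2+2p-1$ with $p(1)=0$, so that $0<p<1$ on $[0,1)$. Adding $\frac d{dt}(p|\dot x|^2)$ to the integrand and using $\dot x(0)=e_1$, we get $\cI_0=p(0)+\cE$, with
\[
\cE(x):=\int_0^1\Big(\big|\ddot x+(q(x)+p)\dot x\big|^2+2p\,(1-q(x))|\dot x|^2\Big)dt .
\]
Therefore, for small $\alpha$,
\begin{equation}\label{indiv}
\cE(x)\le\cE(\tilde x)+C_R\sqrt\alpha\qquad\text{whenever }\cE(\tilde x)\le1 .
\end{equation}
Since $0\le q+p\le2$, Duhamel's formula also gives
\begin{equation}\label{vel}
|\dot x_2|\le\sqrt{\cE(x)},\qquad\dot x_1\ge\exp(-2)-\sqrt{\cE(x)} .
\end{equation}

\emph{Step 2: competitors.} Let $\ddot\xi=-(1+p)\dot\xi$ with $\xi(0)=0$ and $\dot\xi(0)=1$, so that $0\le\xi\le t$. For $a=(0,\pm y/R)$ with $0\le y\le1$, take
\[
\tilde x(t)=\big(\xi(t),\pm(y+t^2)/R\big).
\]
Then $2R|\tilde x_2|-|\tilde x|^2\ge t^2/2$, so $q(\tilde x)=1$ for $t\ge4R^{-2}$ by \eqref{q}. Thus $\cE(\tilde x)\le CR^{-2}$. By \eqref{indiv}, if $\alpha$ is small, then
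\begin{equation}\label{small}
\cE(X(a,\cdot))\le C_2^2R^{-2}
\end{equation}
for all these $a$, where $C_2$ is an absolute constant.

For $a=(0,\pm1/R)$ the straight path $(\xi,\pm1/R)$ has $\cE=0$. By \eqref{indiv} and \eqref{vel}, we get $\pm X_2(a,\frac12)>0$ at these two points when $\alpha$ is small.

\emph{Step 3: contradiction.} By continuity there is a point $a$ on the segment between them whose path $x$ satisfies $x_2(\frac12)=0$. For large $R$, \eqref{vel} and \eqref{small} give $\dot x_1\ge\frac1{10}$ and $2R|x_2(t)|\le2C_2|t-\frac12|$. By \eqref{q}, we have $q(x(t))=0$ on an interval $[\frac12,\frac12+c]$, where $c>0$ is absolute. Hence $\cE(x)$ is bounded below by a positive absolute constant. This contradicts \eqref{small} for large $R$.
\end{proof}

\section{Conclusions}
The two functionals proposed in \cite{ACH} behave very differently. In two or more dimensions the unweighted one degenerates under the assumptions of Theorem \ref{thm:deg}, while the infimum of the weighted one is the limit of the optimal particle costs for all smooth data. When $\e$ is small, the rate \eqref{Lambda} separates a region where a smooth control attains this limit from a region where none does.

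Our thresholds do not decide the borderline case in which $\inf d_T=O(\e)$, nor the case in which the subcritical condition fails only where $\rho_0$ vanishes. For large $\e$, Proposition \ref{prop:ex} shows that a criterion must involve more than $d_T$, and we do not have one. The existence of minimizers for the unweighted functional in one dimension also remains open.

\end{document}
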